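# The exact advantage over random guessing when useful features are rare and weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rare/weak model for two-class classification, Jin identified a region of parameters where the error of every trained classifier tends to 1/2. We determine the gap between 1/2 and the smallest possible error, up to a factor 1 + o(1), at every point of this region and in all three regimes of sample-size growth. The region splits into three phases, one of which is governed by a stable law. We also ask how much of the gap survives when the parameters are unknown. The loss is a factor of order $(\log p)^{1/4}$, with an explicit sharp constant, in one part of the region; it is bounded in a second part and absent in a third.

adaptation | higher criticism | phase diagram | region of impossibility | stable law

A study that measures many features on few subjects may yield a classifier that barely improves on a coin toss. To judge such a classifier, one needs to know how large an improvement was available.

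Jin (1) proved that in the rare/weak model of Donoho and Jin (2, 3), the available improvement tends to zero throughout a *region of impossibility*. Ingster, Pouet, and Tsybakov (4) independently found the corresponding minimax boundary. Later work treats correlated features (5) and many classes (6). These results locate the boundary. Inside the region, their conclusion does not separate the best classifier from one that ignores the data.

In this article we replace the limit in Jin's theorem by an explicit asymptotic formula (Theorem 1). The formula makes it possible to compare classifiers inside the region. It leads to a second, sharp impossibility result for classifiers that do not know the feature strength (Theorem 2). It also shows that threshold feature selection can forfeit almost all of the available improvement (Theorem 3).

## Classification Inside the Region of Impossibility

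We use the model of ref. 1. There are $n\ge1$ labeled vectors $X_i\sim N(Y_i\mu,I_p)$ with $Y_i=\pm1$. The contrast is $\mu(j)=aI_j$, where the $I_j$ are iid Bernoulli($\epsilon$) and $a=\tau/\sqrt n$. A fresh vector $X\sim N(Y\mu,I_p)$ has a label $Y$ that is uniform on $\{\pm1\}$.

The vector $Z=n^{-1/2}\sum_iY_iX_i\sim N(\sqrt n\mu,I_p)$ is sufficient for the training data. After averaging out the remaining randomness, a classifier $\hat Y$ is therefore a function of $(Z,X)$ with values in $[-1,1]$. Its *advantage*, and the best advantage, are
$$A(\hat Y)=E[\hat YY]=1-2P\{\text{misclassification}\},\qquad \Delta=\sup_{\hat Y}A(\hat Y).$$
The smallest possible error is $(1-\Delta)/2$.

**Linking the Parameters to the Number of Features.** Fix $(\beta,r)\in(0,1)^2$, and let $\epsilon=p^{-\beta}$ and $\tau=\sqrt{2r\log p}$. Let $n=n_p$ be any sequence for which $1/n$ converges and $\log n/\log p\to\theta\in[0,1)$. This includes the no-growth, slow-growth, and regular-growth regimes of ref. 1. Put
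$$r_n=r(1+1/n),\qquad r_0=\lim r_n,\qquad \sigma^2=\tau^2+a^2=2r_n\log p,\qquad T=\sqrt{2\log p}.$$

Let $\rho(\beta)=(\beta-\frac12)_+$ for $\beta\le\frac34$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>\frac34$. In all three regimes, the region of impossibility is
$$\beta<1-\theta,\qquad r_0<\rho_\theta(\beta):=(1-\theta)\,\rho\big(\beta/(1-\theta)\big).\tag{1}$$
Theorem 1 of ref. 1 says that $\Delta\to0$ there.

Below, $\varphi$, $\Phi$, and $\bar\Phi$ are the standard normal density, distribution function, and tail, and $N$ is a standard normal variable. Constants $c,C>0$ do not depend on $p$ and may change from line to line. Between positive sequences, $\sim$ means that the ratio tends to 1.

**The Exact Advantage.** Define
$$\alpha=\min\{2,T/\sigma\},\qquad d=2\sigma-T,\qquad R=\bar\Phi(d)e^{d_+^2/2},\qquad m_\alpha(a)=e^{-\alpha^2a^2/2}E|\sinh(aN)|^\alpha,$$
$$\Lambda=p^{1/\alpha}\epsilon\, e^{(\alpha-1)\sigma^2/2}=\begin{cases}p^{1/2-\beta+r_n},&r_n\le1/4,\\ p^{2\sqrt{r_n}-r_n-\beta},&r_n>1/4,\end{cases}$$
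$$c_\alpha=\frac{\Gamma(3-\alpha)\,|\cos(\pi\alpha/2)|}{\alpha(\alpha-1)},\qquad K_\alpha=\frac2\pi\,\Gamma(1-1/\alpha)\,c_\alpha^{1/\alpha}.$$
In particular, $c_2=1/2$ and $K_2=\sqrt{2/\pi}$. Also define
$$w=\begin{cases}1-2\beta+2r,&r\le\beta/3,\\ 1-\dfrac{(\beta+r)^2}{4r},&\beta/3<r<\beta,\end{cases}\qquad \kappa=\begin{cases}1,&r<\beta/3,\\ 1/2,&r=\beta/3,\\ \dfrac{\sqrt\pi}{2\sqrt{r\log p}\,|\cos(\frac{\pi\beta}{2r})|},&\beta/3<r<\beta.\end{cases}$$

**Theorem 1.** *Fix $(\beta,r)$ in the region of Eq. 1, and let $p\to\infty$.*

*(i) If $r_0\le\rho(\beta)$, then*
$$\Delta\sim K_\alpha\,\Lambda\,\big(m_\alpha(a)R\big)^{1/\alpha}.$$

*(ii) If $r_0>\rho(\beta)$, which requires $\theta>0$, then*
$$\Delta\sim\sqrt{2/\pi}\;a\,(\kappa p^w)^{1/2}.$$

Both expressions tend to zero, so Jin's theorem is a consequence. Table 1 rewrites them using $m_2(a)=e^{-a^2}\sinh(a^2)$ and Mills' ratio.

**Table 1. The three phases within the region of impossibility**

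| Phase | Range | Asymptotic value of $\Delta$ |
|---|---|---|
| I | $r_0<\min\{\frac14,\frac\beta3\}$ | $\sqrt{(2/\pi)\sinh(a^2)}\;p^{1/2-\beta+r}$ |
| II | $r_0>\max\{\frac\beta3,\rho(\beta)\}$ | $a\,(\pi r\log p)^{-1/4}\,\lvert\cos\frac{\pi\beta}{2r}\rvert^{-1/2}\,p^{1/2-(\beta+r)^2/(8r)}$ |
| III | $\frac14<r_0\le\rho(\beta)$ | $\frac2\pi\Gamma(1-\frac1\alpha)\Big[\frac{\Gamma(1-\alpha)\cos(\pi\alpha/2)\,m_\alpha(a)}{\sqrt{4\pi\log p}}\Big]^{1/\alpha}p^{2\sqrt{r_n}-r_n-\beta}$ |

The theorem also covers the remaining curve $r_0=\min\{1/4,\beta/3\}$. When $\theta>0$, the value there is that of Phase I divided by $\sqrt2$.

In Phase III the advantage comes from a few extreme coordinates. Continuing the second-moment formula of Phase I into that phase would overstate $\Delta$ by the factor $p^{(2\sqrt{r_0}-1)^2/2+o(1)}$. The factor $m_\alpha(a)$ describes a further crossover at $n\asymp\log p$, inside the slow-growth regime.

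***Proof of Theorem 1:*** Let $P_0$ be the law under which all coordinates of $(Z,X)$ are iid $N(0,1)$. For one coordinate pair $(z,x)$, put
$$B=\epsilon e^{\tau z-\sigma^2/2}\sinh(ax),\qquad H=\epsilon e^{\tau z-\sigma^2/2}\cosh(ax),\qquad \lambda=1-\epsilon+H,\qquad U=B/\lambda .$$
Given $Y=\pm1$, the $p$ pairs are iid with density $\lambda\pm B$ relative to $P_0$. Let $\bar E$ denote expectation when they are iid with density $\lambda$. Then
$$A(\hat Y)=\bar E[\hat YD],\qquad \Delta=\bar E|D|,\qquad D=\tfrac12\Big[\prod_j(1+U_j)-\prod_j(1-U_j)\Big]=\sum_{|S|\text{ odd}}\ \prod_{j\in S}U_j.\tag{2}$$
Under this law, the signs of the $U_j$ are independent and uniform given all $Z(j)$ and $|X(j)|$.

Completing the square gives, uniformly in $1\le\gamma\le3$ and $a>0$,
$$E_0|B|^\gamma=\epsilon^\gamma e^{\gamma(\gamma-1)\sigma^2/2}m_\gamma(a),\qquad m_\gamma(a)=2^{1-\gamma}\!\int_0^\infty(1-e^{-2ax})^\gamma\varphi(x-\gamma a)\,dx\asymp(a\wedge1)^\gamma.\tag{3}$$
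Write $\|U\|^2=\sum_jU_j^2$.

**Lemma 1.** *For $1\le\gamma\le2$, $\ \big|\Delta-\bar E|\sum_jU_j|\big|\le\bar E\|U\|^\gamma$.*

*Proof:* Condition on the $|U_j|$. If $\|U\|\le1$, orthogonality bounds the second moment of $D-\sum U_j$ by $\sum_{k\ge3}\|U\|^{2k}/k!\le\|U\|^6$.

If $\|U\|>1$, the conditional means of $|D|$ and $|\sum U_j|$ both lie in $[0,\|U\|]$. For $|D|$, this holds because both products in Eq. 2 are nonnegative with mean 1. In either case the conditional means differ by at most $\|U\|^\gamma$. ∎

The main step is the next lemma, whose proof is given in a later section. In case (i), put $s=\Lambda(m_\alpha(a)R)^{1/\alpha}$ and $\alpha_0=\lim\alpha\in(1,2]$. Fix $\gamma\in(1,\alpha_0)$ and let $F(y)=\min\{|y|^\gamma,y^2\}$.

**Lemma 2.** *In case (i), $s\to0$, $\ p\bar EF(U/s)\le C$, and for every real $u$,*
$$p\bar E[1-\cos(uU/s)]\to c_{\alpha_0}|u|^{\alpha_0}.$$

By Lemma 2 and symmetry, $\sum U_j/s$ converges in law to a variable $S_\infty$ with characteristic function $\exp(-c_{\alpha_0}|u|^{\alpha_0})$. Apply Jensen's inequality to the signs, and then split the coordinates at $|U_j|=s$. This gives
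$$\bar E\Big|\sum_j U_j/s\Big|^\gamma\le\bar E\|U/s\|^\gamma\le\big(p\bar EF(U/s)\big)^{\gamma/2}+p\bar EF(U/s)\le C.$$
So the first absolute moments converge, and the error in Lemma 1 is $O(s^\gamma)=o(s)$. Hence
$$\frac\Delta s\to E|S_\infty|=\frac2\pi\int_0^\infty\frac{1-\exp(-c_{\alpha_0}u^{\alpha_0})}{u^2}\,du=K_{\alpha_0}.$$
Since $K_\alpha$ is continuous on $(1,2]$, this proves (i).

For (ii) we condition on $Z$, as in ref. 1. The posterior probability that feature $j$ is useful is $\eta_j=\eta(Z(j))$, where
$$\eta(z)=\frac{\epsilon e^{\tau z-\tau^2/2}}{1-\epsilon+\epsilon e^{\tau z-\tau^2/2}}.$$
Put $W=\sum_j\eta_j^2$.

**Lemma 3.** *Let $a\le1$, and let $v\ne0$ be a vector computed from the training data. Up to errors of at most $C(a^2\sqrt{EW}+a^2EW)$,*
$$\Delta=\sqrt{2/\pi}\;aE\sqrt W,\qquad A(\operatorname{sgn}\langle v,X\rangle)=\sqrt{2/\pi}\;aE\frac{\langle v,\eta\rangle}{\|v\|}.$$

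*Proof:* Given the training data and $Y=\pm1$, the density of $X$ relative to $N(0,I_p)$ is $L(\pm X)$, where
$$L(X)=\prod_j\big(1-\eta_j+\eta_je^{aX(j)-a^2/2}\big).$$
The conditional advantage of $\hat Y$ is thus the Gaussian integral of $\hat YL_{\rm odd}$, where $L_{\rm odd}$ is the odd part of $L$.

The projection of $L$ onto affine functions is $1+a\langle\eta,X\rangle$. Therefore
$$\|L_{\rm odd}-a\langle\eta,X\rangle\|_2^2\le\prod_j\big(1+(e^{a^2}-1)\eta_j^2\big)-1-a^2W.$$
If $a^2W\le1$, this is at most $C(a^4W+a^4W^2)$. If $a^2W>1$, the $L^1$ distance is at most $1+a\sqrt W\le2a^2W$. So the $L^1$ distance is always at most $C(a^2\sqrt W+a^2W)$. Both claims follow by integrating over $X$ and then over the training data. ∎

**Lemma 4.** *For $0<r<\beta$, $\ EW\sim\kappa p^w$.*

*Proof:* A Gaussian shift gives
$$EW=p\epsilon^2e^{\tau^2}\,E\big[(1-\epsilon+p^{3r-\beta}e^{\tau N})^{-1}\big].$$
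The last expectation tends to 1 if $r<\beta/3$, and to $1/2$ if $r=\beta/3$.

If $r>\beta/3$, put $b=(\beta+r)/(2r)\in(1,2)$ and substitute $z=b\tau+\ell/\tau$ in the integral defining $E\eta_1^2$. By dominated convergence,
$$EW=\frac{p\varphi(b\tau)}\tau\int_{\mathbb R}\frac{e^{(2-b)\ell-\ell^2/(2\tau^2)}}{1-\epsilon+e^\ell}\,d\ell\sim\frac{p\varphi(b\tau)}{\tau}\,\frac{\pi}{|\sin\pi b|}=\kappa p^w.\qquad∎$$

As a function of $r\in(0,\beta)$, $w$ is continuous and strictly increasing, starting from $1-2\beta$. For $t\in\{0,\theta\}$ we have $\rho_t(\beta)<\beta$, and substitution shows that $w=t$ at $r=\rho_t(\beta)$ whenever $\rho_t(\beta)>0$. Hence $0<w<\theta$ in case (ii).

It follows that $EW\to\infty$ and $a^2EW\to0$. Since $\operatorname{Var}W\le EW$, we have $\sqrt{W/EW}\to1$ in $L^2$. Lemmas 3 and 4 now give (ii). ∎

**When the Parameters Are Unknown.** The classifier attaining $\Delta$ uses $(\epsilon,\tau)$. To measure the cost of not knowing them, define the *efficiency*
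$$\operatorname{Eff}(\hat Y)=A(\hat Y)/\Delta.$$
We write $\sigma(r)$ when the dependence of $\sigma$ on $r$ matters.

**Theorem 2.** *Consider parameters in the region of Eq. 1.*

*(a) Fix $\beta$ and $0<r'<r''$ such that $r_0<\min\{1/4,\rho(\beta)\}$ at $r=r''$. Let $J=[\sigma(r'),\sigma(r'')]$. Every sequence of classifiers that does not depend on $r$ satisfies*
$$\int_J\operatorname{Eff}(\hat Y)^2\,d\sigma\le\sqrt{2\pi}+o(1).$$
*Among such classifiers,*
$$\sup_{\hat Y}\ \inf_{r'\le r\le r''}\operatorname{Eff}(\hat Y)\sim\frac{(2\pi)^{1/4}}{\sqrt{|J|}}=\Big(\frac{\pi}{(1+1/n)\log p}\Big)^{1/4}\big(\sqrt{r''}-\sqrt{r'}\big)^{-1/2}.$$
*This value is attained asymptotically by a classifier that does not use $\beta$ either.*

*(b) If $1/4<r_0<\rho(\beta)$, let $j^*$ maximize $\sqrt nZ(j)+|X(j)|$. The efficiency of $\operatorname{sgn}X(j^*)$ is bounded away from zero.*

*(c) There is a linear classifier, using neither $\beta$ nor $r$, whose efficiency tends to 1 whenever $r_0>\rho(\beta)$.*

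The curve $\rho$ is the boundary for detecting whether any useful features are present (9, 10). Above it, the parameters can be learned from $Z$ even though the label cannot. We do not determine the best constant in (b), or the cost of adaptation on the curves separating the three cases.

**Relation to Higher Criticism.** The threshold classifier considered in refs. 1–3 has weights $v_j=\operatorname{sgn}(Z(j))1\{|Z(j)|\ge t\}$, with $t$ set by an oracle or by Higher Criticism. Such rules attain the optimal phase diagram in the settings of refs. 3 and 5. In Phase I, however, no choice of threshold captures a fixed fraction of $\Delta$.

**Theorem 3.** *Let $\theta>0$, and let $(\beta,r)$ lie in Phase I of the region of Eq. 1. For any $v\in\{-1,0,1\}^p$ computed from the training data, with or without knowledge of $(\beta,r)$,*
$$\operatorname{Eff}(\operatorname{sgn}\langle v,X\rangle)\le C(\log p)^{-1/4}.$$

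Where Phase I meets $r>\rho(\beta)$, the classifier of Theorem 2(c) therefore outperforms even the ideal threshold by an unbounded factor.

**Relation to Other Work.** The Hellinger argument of ref. 1, if its rates are tracked, gives a polynomial upper bound on $\Delta$ but no lower bound. The closest general result is due to Avital, Kontorovich, Vershynin, and Zou (7). They characterize the total variation distance between arbitrary product measures up to universal constants, using a representation of the same kind as Eq. 2. Their formula determines $\Delta$ implicitly up to a constant factor, whereas Theorem 1 evaluates it with the exact constant.

Mukherjee and Sen (8) study exponents of the minimax risk in sparse *detection*, and find additional phase transitions at that level. Infinitely divisible limits on the detection boundary go back to Ingster (9). The passage from Gaussian to stable limits for sums of random exponentials, including the halved variance at the transition, is known from refs. 11 and 12. Lemma 2 is a version of that phenomenon for the classification score, valid for all values of $a$ and across the transition.

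The idea that a test can have appreciable local power in only a limited number of directions appears in Janssen (13). Estimating a sparse normal mixture from pairs of tail counts, as we do for Theorem 2(c), follows Cai, Jin, and Low (14).

## Proof of Lemma 2

If $r_0<\rho(\beta)$, the formula for $\Lambda$ shows that $\Lambda\to0$. If $r_0=\rho(\beta)$, then $\theta>0$, so $(r_n-r)\log p\to0$, $\Lambda=O(1)$, and $a\to0$.

Next, $d_+=(2-\alpha)\sigma\le\sigma$, and Mills' ratio gives $R\asymp1/(1+d_+)$. By Eq. 3, we obtain $s\to0$ and
$$s\le C(a\wedge1)R^{1/\alpha}.\tag{4}$$
Put $y=|B|/s$ and $f(y)=1-\cos(uy)$, so that $f\le CF$. We first study $y$ under $P_0$ and then return to $U$.

***A change of measure.*** Let $dQ=|B|^\alpha dP_0/E_0|B|^\alpha$. By Eq. 3, $s^\alpha=RpE_0|B|^\alpha$. Thus, for $h\ge0$,
$$pE_0\,h(y,x)=R^{-1}E_Q\big[y^{-\alpha}h(y,x)\big].\tag{5}$$
Under $Q$, $z=\alpha\tau+N$ is independent of $x$, and $x$ has density proportional to $|\sinh ax|^\alpha\varphi(x)$. Substitution gives $\log y=\tau N+\xi+e_p$, where
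$$\xi=\log|\sinh ax|-\alpha a^2-\frac{\log m_\alpha(a)}\alpha,\qquad e_p=\frac{\alpha^2\sigma^2-T^2}{2\alpha}-\frac{\log R}\alpha .$$

We claim that the density $q_p$ of $(\tau N+\xi)/\sigma$ converges to $\varphi$ uniformly, and hence also in $L^1$. Let $\omega=\lim a/\sigma=\lim(n+1)^{-1/2}$. It suffices to treat subsequences along which $a$ is bounded or tends to infinity.

- If $a$ is bounded, then $\omega=0$. By Eq. 3, the density of $x$ is at most $C|x|^\alpha e^{C|x|}\varphi(x)$, and $\xi=\log|x|+O(1+|x|)$. So $\xi$ is tight.
- If $a\to\infty$, the integral in Eq. 3 shows that $|x|-\alpha a$ converges in law to $N(0,1)$. Moreover, $\xi=a(|x|-\alpha a)+O_Q(1)$.

In both cases $\xi/\sigma$ converges in law to $N(0,\omega^2)$. Also $\tau^2/\sigma^2\to1-\omega^2\ge1/2$. Now
$$q_p(t)=E_Q\Big[\frac\sigma\tau\,\varphi\Big(\frac{t-\xi/\sigma}{\tau/\sigma}\Big)\Big],$$
and the integrands are uniformly bounded and uniformly Lipschitz in $\xi/\sigma$. This proves the claim.

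***Moment bounds.*** Let $G(\ell)=e^{-\alpha\ell}F(e^\ell)$. Then $G\le1$, and for $\alpha<2$,
$$\int G=\frac1{2-\alpha}+\frac1{\alpha-\gamma}.$$
Given $x$, the density of $\log y$ is at most $C/\sigma$. Hence $E_Q[G(\log y)\mid x]\le C/(1+d_+)\le CR$. By Eq. 5, for any Borel set $\mathcal A$ and any $M>0$,
$$pE_0[F(y);\,x\in\mathcal A]\le C\,Q(x\in\mathcal A),\qquad pE_0[F(y);\,y>M]\le\frac C{R\sigma}\int_{\log M}^\infty G.\tag{6}$$

For large $p$ we have $\lambda\ge1/2$, and so $\lambda F(y/\lambda)\le2F(y)$. Thus
$$p\bar EF(U/s)=pE_0[\lambda F(y/\lambda)]\le C,$$
as asserted. We next show that
$$pE_0f(y)\to c_{\alpha_0}|u|^{\alpha_0}.\tag{7}$$

***The case $\alpha_0<2$.*** Here $\alpha\sigma=T$, $e_p/\sigma\to0$, and $R\sigma\to\varphi(0)/(2-\alpha_0)$. By Eq. 5 and dominated convergence,
$$pE_0f(y)=\frac1{R\sigma}\int e^{-\alpha\ell}f(e^\ell)\,q_p\Big(\frac{\ell-e_p}\sigma\Big)d\ell\ \to\ (2-\alpha_0)\int_0^\infty\frac{1-\cos uy}{y^{1+\alpha_0}}\,dy=c_{\alpha_0}|u|^{\alpha_0}.$$

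***The case $\alpha_0=2$.*** Here $d_+=o(\sigma)$, so $R\sigma\to\infty$. By Eq. 6, the range $y>\delta$ is negligible for each fixed $\delta>0$. Since $f(y)/y^2\to u^2/2$ as $y\to0$, it suffices to show that
$$pE_0[y^2;\,y\le1]=\frac1R\int_{-\infty}^0e^{d_+t}\,q_p(t-e_p/\sigma)\,dt\to1 .$$
We may assume that $d$ has constant sign.

If $d\ge0$, then $e_p/\sigma\to0$ and $R=\int_{-\infty}^0e^{dt}\varphi(t)\,dt$. Uniform and $L^1$ convergence of $q_p$ show that the integral above differs from $R$ by $o(\min\{1,1/d\})=o(R)$.

If $d<0$, then $R=\Phi(|d|)\ge1/2$ and $-e_p/\sigma=|d|+d^2/(4\sigma)+o(1)$. The integral equals $\Phi(-e_p/\sigma)+o(1)$. This is $R+o(1)$, because $d^2\varphi(d)$ is bounded. Eq. 7 follows.

***Returning to $U$.*** Since $\bar Ef(U/s)=E_0[\lambda f(y/\lambda)]$, it remains to show that
$$pE_0|\lambda f(y/\lambda)-f(y)|\to0.$$
The integrand is always at most $CF(y)$. Fix $\delta\in(0,1/2)$ and consider three events.

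- On $\{H\le\delta\}$, differentiating in $\lambda$ bounds the integrand by $C(\delta+\epsilon)\min\{y,y^2\}$. By Eq. 6, this event contributes at most $C(\delta+\epsilon)$.
- The event $\{|x|\le\delta\}$ contributes at most $CQ(|x|\le\delta)\le C\delta$. The last inequality holds because the weight $|\sinh ax|^\alpha$ increases with $|x|$.
- On $\{H>\delta,\ |x|>\delta\}$, the identity $H=sy/|\tanh ax|$ and Eq. 4 give $y>M_p:=c\delta^2R^{-1/\alpha}$. If $\alpha_0<2$, then $M_p\to\infty$ and $R\sigma\asymp1$. If $\alpha_0=2$, then $M_p$ is bounded below and $R\sigma\to\infty$. In both cases the contribution vanishes by Eq. 6.

Let $p\to\infty$ and then $\delta\to0$. ∎

## Proofs of Theorems 2 and 3

***Proof of Theorem 2(a):*** Let $J'$ be $J$ extended by $(\log p)^{1/4}$ at each end. Then $|J'|\sim|J|\asymp\sqrt{\log p}$. We index the model by $\sigma\in J'$, so that $a=\sigma/\sqrt{n+1}$ and $\tau=\sqrt n\,a$. All estimates are uniform on $J'$, and norms refer to $P_0$.

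Put
$$k_\sigma=B/\|B\|_2,\qquad S(h)=p^{-1/2}\sum_jh(Z(j),X(j)).$$
The function $k_\sigma$ does not involve $\epsilon$. We need three estimates.

*First, a normal approximation.* For centered $h$ and $2<\gamma\le3$,
$$\Big|E_0|S(h)|-\sqrt{2/\pi}\,\|h\|_2\Big|\le Cp^{1/\gamma-1/2}\|h\|_\gamma.\tag{8}$$
To see this, approximate $|t|$ within $\zeta$ by $(t^2+\zeta^2)^{1/2}$. The second derivative of this function is Hölder of order $\gamma-2$ with constant $C\zeta^{1-\gamma}$. Replacing the summands one at a time by Gaussians of equal variance (Lindeberg's method) gives a total error of at most $2\zeta+C\zeta^{1-\gamma}p^{1-\gamma/2}\|h\|_\gamma^\gamma$. Now take $\zeta=p^{1/\gamma-1/2}\|h\|_\gamma$.

By Eq. 3, $\|k_\sigma\|_\gamma\le Ce^{(\gamma-2)\sigma^2/2}$. On $J'$, $\sigma^2/T^2$ stays below $1/4$ by a fixed margin. We can therefore fix $\gamma>2$ such that
$$p^{1/\gamma-1/2}\|k_\sigma\|_\gamma\le Cp^{(\gamma-2)(\sigma^2/T^2-1/(2\gamma))}\le Cp^{-c}.\tag{9}$$

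*Second, a linearization.* We have $A(\hat Y)=E_0[\hat YD_0]$, where
$$D_0=\tfrac12\Big[\prod_j(\lambda_j+B_j)-\prod_j(\lambda_j-B_j)\Big].$$
The functions $1$, $\lambda-1$, and $B$ are orthogonal, and $\|\lambda-1\|_2^2+\|B\|_2^2=\epsilon^2(e^{\sigma^2}-1)\le p^{-1-c}$. Expanding the products gives
$$\Big\|D_0-\sum_jB_j\Big\|_2^2\le p\|B\|_2^2\big[(1+p^{-1-c})^{p-1}-1\big]\le Cp^{-c}\cdot p\|B\|_2^2 .$$
Together with Eqs. 8 and 9, this shows that, uniformly over classifiers,
$$\operatorname{Eff}(\hat Y)=\sqrt{\pi/2}\;E_0[\hat YS(k_\sigma)]+O(p^{-c}).\tag{10}$$

*Third, the inner products.* Let $\chi(t)=1-e^{-2t}$, and let $\tilde a$ correspond to $\tilde\sigma$. Direct integration gives
$$\langle k_\sigma,k_{\tilde\sigma}\rangle=e^{-(\sigma-\tilde\sigma)^2/2}\,\frac{\chi(a\tilde a)}{\sqrt{\chi(a^2)\chi(\tilde a^2)}}.$$
Since $\chi$ increases and $\chi(t)/t$ decreases, the fraction lies between $\sqrt{\sigma/\tilde\sigma}$ and $\sqrt{\tilde\sigma/\sigma}$. It is therefore $1+O(|\sigma-\tilde\sigma|/T)$. Hence
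$$\int_{J'}\langle k_\sigma,k_{\tilde\sigma}\rangle\,d\tilde\sigma\le\sqrt{2\pi}+o(1),\qquad\text{with equality up to }o(1)\text{ for }\sigma\in J.\tag{11}$$

Now take any $g$ with $\int_Jg^2=1$, and put $h=\int_Jg(\sigma)k_\sigma\,d\sigma$. Eq. 11 and the inequality $2|g(\sigma)g(\tilde\sigma)|\le g(\sigma)^2+g(\tilde\sigma)^2$ give $\|h\|_2^2\le\sqrt{2\pi}+o(1)$. Also $\|h\|_\gamma\le\sqrt{|J|}\sup_\sigma\|k_\sigma\|_\gamma$. If $\hat Y$ does not depend on $\sigma$, then Eqs. 8–10 give
$$\int_Jg\operatorname{Eff}(\hat Y)\,d\sigma\le\sqrt{\pi/2}\;E_0|S(h)|+o(1)\le(2\pi)^{1/4}+o(1).$$
Taking the supremum over $g$ proves the integral inequality. The upper bound on the worst-case efficiency follows from it.

To attain that bound, let
$$h=|J'|^{-1/2}\int_{J'}k_\sigma\,d\sigma,\qquad \hat Y=\operatorname{sgn}S(h).$$
By Eq. 11, $\|h\|_2^2\to\sqrt{2\pi}$, and $\langle h,k_\sigma\rangle\sim\sqrt{2\pi/|J|}$ uniformly on $J$. Put $\zeta=1/\log p$. Convexity of the absolute value and Eqs. 8 and 9 give
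$$E_0[\hat YS(k_\sigma)]\ge\frac{E_0|S(h)|-E_0|S(h-\zeta k_\sigma)|}{\zeta}\ge\sqrt{2/\pi}\,\frac{\langle h,k_\sigma\rangle}{\|h\|_2}-C\zeta-\frac{Cp^{-c}}\zeta .$$
By Eq. 10, the efficiency is at least $(1+o(1))(2\pi)^{1/4}/\sqrt{|J|}$ throughout $J$. ∎

***Proof of Theorem 2(b):*** The index $j^*$ does not depend on the signs of the $X(j)$. By Eq. 2, the advantage is exactly $\bar E|U_{j^*}|$.

The same index maximizes $V_j=(\tau Z(j)+a|X(j)|)/\sigma$, a two-sided form of the pooled statistic in ref. 4. Put $T'=T-(\log T)/T$, so that $p\bar\Phi(T')\asymp1$. Under the law defining $\bar E$,
$$P(V_1>T')\le2\bar\Phi(T')+2\epsilon\bar\Phi(T'-\sigma)\le C/p,$$
because $\beta+(1-\sqrt{r_0})^2>1$.

Under $P_0$, the Gaussian variables $(\tau z+ax)/\sigma$ and $x$ are positively correlated. Hence
$$P(V_1>T',\ |X(1)|\ge1)\ge(1-\epsilon)\bar\Phi(T')\bar\Phi(1)\ge c/p .$$
So, with probability bounded away from zero, exactly one $V_j$ exceeds $T'$, and that index has $|X(j)|\ge1$. On this event,
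$$H_{j^*}\ge\tfrac12\epsilon e^{\sigma T'-\sigma^2/2}=\tfrac12\Lambda T^{-1/\alpha}.$$
Since $|U|=H|\tanh ax|/(1-\epsilon+H)$ and $\Lambda\to0$, we get $|U_{j^*}|\ge c(a\wedge1)\Lambda T^{-1/\alpha}$. By Theorem 1, this is at least $c\Delta$. ∎

***Proof of Theorem 2(c):*** Let
$$\mathcal N(t)=\#\{j:Z(j)\ge t\},\qquad M_{\epsilon,\tau}(t)=p\big[(1-\epsilon)\bar\Phi(t)+\epsilon\bar\Phi(t-\tau)\big].$$
In a fixed enumeration of the rational pairs in $(0,1/2)\times(1,\infty)$, choose the first $(\hat\epsilon,\hat\tau)$ such that
$$|\mathcal N(t)-M_{\hat\epsilon,\hat\tau}(t)|<(\log p)^2\sqrt{1+\mathcal N(t)}\qquad\text{for all integers }0\le t\le T.$$
If there is none, use any fixed pair. Form $\hat\eta_j$ from these estimates, and classify by $\operatorname{sgn}\langle\hat\eta,X\rangle$.

By Chebyshev's inequality and a union bound, with probability tending to 1,
$$|\mathcal N(t)-M_{\epsilon,\tau}(t)|\le\tfrac12(\log p)\sqrt{M_{\epsilon,\tau}(t)}$$
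at all these $t$. We work on this event. The true pair then satisfies the strict constraints, and so does a nearby rational pair. It follows that
$$|M_{\hat\epsilon,\hat\tau}(t)-M_{\epsilon,\tau}(t)|\le p^{o(1)}\sqrt{1+M_{\epsilon,\tau}(t)}.$$

Let $x_*=\min\{2\sqrt r,(\beta+r)/(2\sqrt r)\}$. Since $r<\beta$ and $w>0$, we have $\sqrt r<x_*<1$. Put $t_0=\lfloor x_*T\rfloor$. For $t\in\{t_0,t_0+1\}$, Mills' ratio gives
$$M_{\epsilon,\tau}(t)=p^{1-x_*^2+o(1)},\qquad p\epsilon\bar\Phi(t-\tau)=p^{w/2+o(1)}\sqrt{M_{\epsilon,\tau}(t)}.$$
Also $\bar\Phi(t)/\bar\Phi(t-u)\le e^{-cT}$ for every $u\ge1$. Subtracting $p\bar\Phi(t)$ from both expected counts, we obtain
$$\hat\epsilon\,\bar\Phi(t-\hat\tau)=\epsilon\,\bar\Phi(t-\tau)\big(1+O(e^{-cT})\big),\qquad t\in\{t_0,t_0+1\}.$$

The function $u\mapsto\log[\bar\Phi(t_0+1-u)/\bar\Phi(t_0-u)]$ increases on $\mathbb R$. Its derivative is a unit increment of the normal hazard rate, and is bounded away from zero for $u\le t_0$. Dividing the two equations therefore gives $\hat\tau-\tau=O(e^{-cT})$. Either equation then gives $\hat\epsilon/\epsilon=1+O(Te^{-cT})$.

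With probability tending to 1, $\max_j|Z(j)|\le3T$. Thus $\max_j|\hat\eta_j/\eta_j-1|\to0$ in probability, and the cosine of the angle between $\hat\eta$ and $\eta$ tends to 1 in probability. Since $\sqrt{W/EW}\to1$ in $L^2$, Lemma 3 shows that the efficiency tends to 1. ∎

***Proof of Theorem 3:*** Here $p^w=p\epsilon^2e^{\tau^2}$, $w<\theta$, and $\Delta\sim\sqrt{2/\pi}\,ap^{w/2}$. The error in Lemma 3 is therefore $O(p^{-c}\Delta)$. The event $v=0$ contributes no advantage.

Order the posterior probabilities as $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$, and write $M=M_{\epsilon,\tau}$. For nonzero $v\in\{-1,0,1\}^p$,
$$\frac{\langle v,\eta\rangle}{\|v\|}\le\max_k\frac1{\sqrt k}\sum_{i\le k}\eta_{(i)}\le2\max_i\sqrt i\,\eta_{(i)}\le2\Big(\sup_t\frac{\mathcal N(t)}{M(t)}\Big)^{1/2}\Big(\sup_tM(t)\eta(t)^2\Big)^{1/2}.$$
Daniels' identity (15) states that for an iid sample from a continuous law, $P\{\sup_t\mathcal N(t)/M(t)\ge u\}=1/u$ for $u\ge1$. So the square root of the first supremum has mean 2.

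For the second supremum, use $\eta(t)\le2\epsilon e^{\tau t-\tau^2/2}$. Bounding $\bar\Phi(t)$ by $e^{-\tau t+\tau^2/2}$ for $t\le\tau$, and by $\varphi(t)/\tau$ for $t>\tau$, gives
$$p\bar\Phi(t)\eta(t)^2\le Cp^w/\tau.$$
Choose $\delta\in(0,1)$ with $(3+\delta)r<\beta$. Since $\eta$ is increasing and at most 1,
$$p\epsilon\bar\Phi(t-\tau)\eta(t)^2\le p\epsilon\,E\big[\eta(\tau+N)^{1+\delta}\big]\le4p^{w+\delta((3+\delta)r-\beta)}.$$
Hence $\sup_tM(t)\eta(t)^2\le Cp^w/\tau$. Lemma 3 now bounds the efficiency by $C\tau^{-1/2}\le C(\log p)^{-1/4}$. ∎

---

1. Jin J (2009) Impossibility of successful classification when useful features are rare and weak. *Proc Natl Acad Sci USA* 106:8859–8864.
2. Donoho D, Jin J (2008) Higher Criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proc Natl Acad Sci USA* 105:14790–14795.
3. Donoho D, Jin J (2009) Feature selection by Higher Criticism thresholding achieves the optimal phase diagram. *Philos Trans R Soc A* 367:4449–4470.
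4. Ingster YI, Pouet C, Tsybakov AB (2009) Sparse classification boundaries. arXiv:0903.4807.
5. Fan Y, Jin J, Yao Z (2013) Optimal classification in sparse Gaussian graphic model. *Ann Stat* 41:2537–2571.
6. Moryoussef G, Kipnis A (2026) Multiclass classification with rare useful features: Fundamental limits and the optimality of Diversity Pursuit Higher Criticism Thresholding. arXiv:2611.02255.
7. Avital A, Kontorovich A, Vershynin R, Zou G (2026) Total variation distance between product distributions: An analytic proxy. arXiv:2609.21049.
8. Mukherjee R, Sen S (2020) On minimax exponents of sparse testing. arXiv:2003.00570.
9. Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math Methods Stat* 6:47–69.
10. Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann Stat* 32:962–994.
11. Bovier A, Kurkova I, Löwe M (2002) Fluctuations of the free energy in the REM and the p-spin SK models. *Ann Probab* 30:605–651.
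12. Ben Arous G, Bogachev LV, Molchanov SA (2005) Limit theorems for sums of random exponentials. *Probab Theory Relat Fields* 132:579–612.
13. Janssen A (2000) Global power functions of goodness of fit tests. *Ann Stat* 28:239–253.
14. Cai TT, Jin J, Low MG (2007) Estimation and confidence sets for sparse normal mixtures. *Ann Stat* 35:2421–2449.
15. Daniels HE (1945) The statistical theory of the strength of bundles of threads. I. *Proc R Soc Lond A* 183:405–435.
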